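# A Short Proof of the Secrecy Capacity Formula for Gaussian MIMO Channels with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian multiple-input multiple-output (MIMO) wiretap channels with known finite impulse responses and nondegenerate stationary noises of finite correlation length. Shlezinger, Zahavi, Murin, and Dabora expressed the secrecy capacity of these channels, under a per-symbol average power constraint, as a maximum over input spectral densities. We give a short proof of their theorem which invokes no earlier wiretap capacity result. For the converse, we sample the spectrum of the codeword on a shifted frequency grid, apply an elementary genie-aided bound, and average over the shift. This yields the capacity integral directly. For achievability, we draw codewords from a stationary Gaussian process. The same proof shows that the capacity is unchanged under a per-codeword average power constraint and under strong secrecy.

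## I. Introduction

In a wiretap channel (WTC), a transmitter must deliver a message to a receiver while an eavesdropper learns almost nothing about it. The largest rate at which this is possible is the secrecy capacity. Wyner [1] determined it for degraded discrete memoryless channels, and Csiszár and Körner [2] removed the degradedness assumption. The scalar Gaussian channel was solved in [3].

The memoryless Gaussian MIMO WTC is in general not degraded. Khisti and Wornell [4] and Oggier and Hassibi [5] found its secrecy capacity by optimizing a genie-aided bound. Liu and Shamai [6] used a channel enhancement constructed from Karush–Kuhn–Tucker conditions. Under a covariance constraint, Bustin, Liu, Poor, and Shamai [7] made the solution explicit in terms of generalized eigenvalues. Khina, Kochman, and Khisti [8] recovered this solution from the capacity formula by matrix methods. Parallel WTCs were treated in [9], and finite-input WTCs with intersymbol interference in [10].

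The secrecy capacity of Gaussian MIMO WTCs with finite memory is due to Shlezinger, Zahavi, Murin, and Dabora [11], and theirs is the only proof known to us. They extend the circular-channel method of [12], [13] by showing that the channel and two block-memoryless approximations have asymptotically equal secrecy capacities. They evaluate these capacities using [2], [4]–[6], and [9], and then pass to a limit of optimized Riemann sums.

***Main Contributions:*** We prove the main theorem of [11] without computing the capacity of any auxiliary channel. Two observations shorten the converse. First, the generalized eigenvectors of [7], [8] define side information which bounds a whole family of parallel MIMO WTCs at once, even when their inputs are dependent. Second, the channel embeds in a family of parallel channels for *every* shift of the discrete Fourier transform grid. Averaging over the shift turns the sum over the grid into an integral exactly, even if the noise spectra are singular at some frequencies. Achievability then needs only one standard random coding argument. Beyond textbook material, we quote only Szegő's formula for stationary processes.

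Section II formulates the problem. Section III states the theorem and derives it from three propositions, whose full proofs are in the appendices. Section IV discusses the proof and its sources, and Section V concludes.

## II. Notations and Problem Formulation

### A. Notations

Vectors are boldface and matrices are sans-serif. We write $(\cdot)^T$, $(\cdot)^H$, $(\cdot)^*$, and $|\cdot|$ for transpose, conjugate transpose, conjugate, and determinant, and $\preceq$ for the positive semi-definite order. The vector $\mathbf q_a^b$ stacks $\mathbf q[a],\dots,\mathbf q[b]$. Also, $j=\sqrt{-1}$ and $a^+=\max\{a,0\}$. Logarithms are natural, so rates are in nats.

The circularly symmetric complex Gaussian law with covariance $\mathsf K$ is $\mathcal{CN}(0,\mathsf K)$. A complex random vector with $\mathbb E\{\mathbf V\mathbf V^H\}\preceq\mathsf K$ has differential entropy $h(\mathbf V)\le\log|\pi e\mathsf K|$, with equality for this law. Every vector whose differential entropy appears below has finite second moments and an independent nonsingular Gaussian summand, so these entropies are finite.

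### B. Channel Model

The linear time-invariant Gaussian MIMO WTC (LGMWTC) of [11] has input $\mathbf X[i]\in\mathbb R^{n_t}$. The receiver observes $\mathbf Y[i]\in\mathbb R^{n_r}$ and the eavesdropper observes $\mathbf Z[i]\in\mathbb R^{n_e}$, where

$$
\mathbf Y[i]=\sum_{\tau=0}^m\mathsf H[\tau]\mathbf X[i-\tau]+\mathbf W[i],\qquad
\mathbf Z[i]=\sum_{\tau=0}^m\mathsf G[\tau]\mathbf X[i-\tau]+\mathbf U[i].
\tag{1}
$$

The noises are independent, real, zero-mean, stationary Gaussian processes. Their autocorrelations $\mathsf C_{\mathbf W}[\tau]=\mathbb E\{\mathbf W[i+\tau]\mathbf W[i]^T\}$ and $\mathsf C_{\mathbf U}[\tau]$ vanish for $|\tau|>m$. All these matrices are real, fixed, and known.

A codeword occupies the times $0\le i<n$ and obeys the per-symbol constraint

$$
\mathbb E\|\mathbf X[i]\|^2\le P,\qquad 0\le i<n.
\tag{2}
$$

We take $P>0$, since the case $P=0$ is trivial. The converse will use only the weaker per-codeword constraint

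$$
\sum_{i=0}^{n-1}\mathbb E\|\mathbf X[i]\|^2\le nP.
\tag{3}
$$

Let $\mathsf H'(\omega)=\sum_\tau\mathsf H[\tau]e^{-j\omega\tau}$, and define $\mathsf G'$, $\mathsf C'_{\mathbf W}$, and $\mathsf C'_{\mathbf U}$ in the same way. The model of [11] excludes deterministic linear relations among the noise samples. We need only the following consequence, which is what *nondegenerate* means here:

$$
|\mathsf C'_{\mathbf W}(\omega)|\not\equiv0,\qquad |\mathsf C'_{\mathbf U}(\omega)|\not\equiv0.
\tag{4}
$$

Indeed, an identically singular spectrum has a nonzero null vector which is polynomial in $e^{j\omega}$, and its coefficients give such a relation.

The determinants in (4) are trigonometric polynomials. They have finitely many zeros per period, each of finite order, so their logarithms are integrable over a period. Let $\Omega$ be the set of frequencies at which neither vanishes. Since both spectra are positive definite almost everywhere, every finite block of noise samples has a nonsingular covariance matrix.

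### C. Definitions

**Definition 1.** A code of blocklength $n$ consists of an encoder and a decoder. The encoder maps a message $M$, uniform on a finite set $\mathcal M$, and private randomness to $\mathbf X_0^{n-1}$. The decoder maps $\mathbf Y_0^{n-1}$ to an estimate $\hat M$. The rate is $\frac1n\log|\mathcal M|$.

The initial state is $\mathbf S_0=(\mathbf X_{-m}^{-1},\mathbf W_{-m}^{-1},\mathbf U_{-m}^{-1})$. Neither the encoder nor the decoder knows it, and $(M,\mathbf X_0^{n-1})$ is independent of the state and the noises. Given $\mathbf S_0=\mathbf s_0$, each noise follows its Gaussian conditional law given its $m$ past samples.

**Definition 2.** A secrecy rate $R_s$ is achievable if, for every $\epsilon>0$ and all large $n$, some code of rate at least $R_s-\epsilon$ satisfies the power constraint and

$$
\sup_{\mathbf s_0}\Pr(\hat M\ne M\mid\mathbf S_0=\mathbf s_0)\le\epsilon,\qquad
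\sup_{\mathbf s_0}\frac1nI(M;\mathbf Z_0^{n-1}\mid\mathbf S_0=\mathbf s_0)\le\epsilon.
\tag{5}
$$

The secrecy capacity $C_s$ is the supremum of the secrecy rates achievable under (2).

## III. The Secrecy Capacity of the LGMWTC

For $\omega\in\Omega$ and a Hermitian $n_t\times n_t$ matrix $\mathsf Q\succeq0$, define $f=f_r-f_e$, where

$$
\begin{aligned}
f_r(\omega,\mathsf Q)&=\log\left|\mathsf I+\mathsf H'(\omega)\mathsf Q\mathsf H'(\omega)^H\mathsf C'_{\mathbf W}(\omega)^{-1}\right|,\\
f_e(\omega,\mathsf Q)&=\log\left|\mathsf I+\mathsf G'(\omega)\mathsf Q\mathsf G'(\omega)^H\mathsf C'_{\mathbf U}(\omega)^{-1}\right|.
\end{aligned}
$$

**Theorem 1** ([11, Thm. 1])**.** *Consider the LGMWTC (1), with nondegenerate noises (4) and the power constraint (2). Let $\mathcal C_P$ be the set of measurable Hermitian matrix functions $\mathsf Q(\omega)\succeq0$ on $[0,\pi)$ with $\frac1\pi\int_0^\pi\operatorname{Tr}\mathsf Q(\omega)\,d\omega\le P$. Then*

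$$
C_s=\max_{\mathsf Q\in\mathcal C_P}J(\mathsf Q),\qquad
J(\mathsf Q)\triangleq\frac1{2\pi}\int_0^\pi f(\omega,\mathsf Q(\omega))\,d\omega.
\tag{6}
$$

The integrals are finite. The matrices $\mathsf C'_{\mathbf W}+\mathsf H'\mathsf Q\mathsf H'^H$ and $\mathsf C'_{\mathbf U}+\mathsf G'\mathsf Q\mathsf G'^H$ are at most a constant times $(1+\operatorname{Tr}\mathsf Q)\mathsf I$. Hence, with $d=\max\{n_r,n_e\}$, there is an integrable function $\gamma\ge0$ such that

$$
0\le f_r(\omega,\mathsf Q),\ f_e(\omega,\mathsf Q)\le\gamma(\omega)+d\log(1+\operatorname{Tr}\mathsf Q).
\tag{7}
$$

***Proof Outline:*** Define

$$
c(\omega,\rho)=\max_{\mathsf Q\succeq0,\ \operatorname{Tr}\mathsf Q\le\rho}f(\omega,\mathsf Q),\qquad
C^\star=\sup_p\frac1{2\pi}\int_0^\pi c(\omega,p(\omega))\,d\omega.
\tag{8}
$$

The supremum is over *admissible allocations*, that is, measurable $p\ge0$ with $\frac1\pi\int_0^\pi p\le P$. The value $c(\omega,\rho)$ is the maximum of $f(\omega,\rho\mathsf Q)$ over a fixed compact set containing $0$. Thus $c$ is nonnegative and continuous on $\Omega\times[0,\infty)$, and $C^\star$ is finite by (7). The steps are as follows:

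- Subsection III-A removes the initial state.
- Subsection III-B shows that $C_s\le C^\star$.
- Subsection III-C shows that $C_s\ge J(\mathsf Q)$ for every $\mathsf Q\in\mathcal C_P$.
- Subsection III-D finds $\mathsf Q^\star\in\mathcal C_P$ with $J(\mathsf Q^\star)=C^\star$.

We use the matrix form of **Szegő's formula** [14, Sec. 7]. *If a zero-mean stationary vector process $\mathbf V[i]$ has an integrable spectral density $\mathsf\Phi$, and $\log|\mathsf\Phi|$ is integrable, then*

$$
\lim_{n\to\infty}\frac1n\log\left|\operatorname{Cov}(\mathbf V_0^{n-1})\right|
=\frac1{2\pi}\int_0^{2\pi}\log|\mathsf\Phi(\omega)|\,d\omega.
\tag{9}
$$

In [14], the right side is identified as the log-determinant of the one-step prediction error covariance. The form (9) follows because the ratios of successive determinants on the left are the determinants of the finite-past prediction error covariances.

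### A. Removing the Initial State

Let $\bar{\mathbf Y}[i]$ and $\bar{\mathbf Z}[i]$, $-m\le i<n$, be the outputs of (1) when $\mathbf X[i]=0$ for all $i<0$ and the noises are not conditioned. Write $\bar{\mathbf Y}=\bar{\mathbf Y}_{-m}^{n-1}$ and $\bar{\mathbf Z}=\bar{\mathbf Z}_{-m}^{n-1}$.

**Lemma 1.** *For every encoder and every $\mathbf s_0$,*

$$
I(M;\mathbf Y_0^{n-1}\mid\mathbf S_0=\mathbf s_0)=I(M;\bar{\mathbf Y}),\qquad
I(M;\mathbf Z_0^{n-1}\mid\mathbf S_0=\mathbf s_0)=I(M;\bar{\mathbf Z}).
$$

*Moreover, given $\mathbf S_0=\mathbf s_0$, the pair $(M,\mathbf Y_m^{n-1})$ has the law of $(M,\bar{\mathbf Y}_m^{n-1})$.*

*Proof:* A Gaussian conditional covariance does not depend on the conditioning value. Changing $\mathbf s_0$ therefore only translates the output by a deterministic vector, which preserves mutual information. So we may set the past inputs to zero and average over the past noise. This gives $I(M;\bar{\mathbf Y}_0^{n-1}\mid\mathbf W_{-m}^{-1})$, which equals $I(M;\bar{\mathbf Y})$ because $\bar{\mathbf Y}_{-m}^{-1}=\mathbf W_{-m}^{-1}$ is independent of $M$. The same argument applies to $\mathbf Z$.

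Finally, $\mathbf Y_m^{n-1}$ involves no past input, and $\mathbf W_m^{n-1}$ is independent of $\mathbf W_{-m}^{-1}$. ∎

### B. The Upper Bound

**Proposition 1.** *Every secrecy rate achievable under the per-codeword constraint (3) is at most $C^\star$.*

*Proof:* The details are in Appendix A. With $N=n+2m$, we send the Fourier transform of the codeword through $N$ parallel channels at the frequencies $\theta+2\pi k/N$. For each shift $\theta$, these channels reproduce the true outputs together with $m$ extra samples. Lemma A.1 bounds the receiver's advantage over the eavesdropper by a sum of values of $c$. After averaging over $\theta$, this sum becomes an integral, and the extra samples contribute only $o(n)$. ∎

### C. The Lower Bound

**Proposition 2.** *Let $\mathsf Q\in\mathcal C_P$ and $0<R<J(\mathsf Q)$. There is a $\delta>0$ such that, for all large $n$, some code of rate at least $R$ satisfies (2) and, for every $\mathbf s_0$,*

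$$
\Pr(\hat M\ne M\mid\mathbf S_0=\mathbf s_0)\le e^{-\delta n},\qquad
I(M;\mathbf Z_0^{n-1}\mid\mathbf S_0=\mathbf s_0)\le e^{-\delta n}.
$$

*Proof:* The details are in Appendix B. Each message receives a bin of codewords drawn from a stationary Gaussian process. Formula (9) gives the information rates at the two terminals. A single chi-square estimate then controls both the error probability and the leakage. ∎

### D. Attaining the Maximum

**Proposition 3.** *There is a $\mathsf Q^\star\in\mathcal C_P$ with $J(\mathsf Q^\star)=C^\star$.*

*Proof:* We put a price on power and optimize at each frequency separately; see Appendix C. ∎

Rate zero is always achievable, so the three propositions give

$$
\sup_{\mathsf Q\in\mathcal C_P}J(\mathsf Q)\le C_s\le C^\star=J(\mathsf Q^\star).
$$

This proves Theorem 1.

## IV. Discussion

### A. The Power Constraint and the Secrecy Criterion

Proposition 1 assumes the weaker power constraint and the normalized leakage condition (5). Proposition 2 meets the stronger power constraint and bounds the unnormalized leakage. Together with Proposition 3, they give the following.

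**Corollary 1.** *For the LGMWTC satisfying (4), formula (6) remains valid if (2) is replaced by (3). Under either constraint, it also remains valid under strong secrecy, that is, if the factor $1/n$ is removed from (5).*

The argument of [11] relies on (2) to bound the information in $m$ boundary samples by a constant. Here a bound of $o(n)$ suffices, and (3) provides it.

### B. Relation to Earlier Arguments

The full version of [11] proves Theorem 1 through twelve lemmas. It also imports the Csiszár–Körner formula, the memoryless MIMO secrecy capacity, and the additivity of secrecy capacity over parallel channels. None of these results is used here.

Several ideas are nevertheless borrowed. Comparing a channel with a circular one goes back to [12], [13], and bounding the leakage through the boundary samples is the approach of [11]. Averaging over a shifted grid is known in physics as twist averaging [15].

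For a single subchannel, the bound in Lemma A.1 is the known converse of [6]. Our proof combines the enhancement idea of [6], the generalized eigenvectors and projection of [7], [8], and a linear estimation bound of the kind used in [4]. Building the side information from the second moments of the given input removes any need for optimality conditions or single-letterization.

Appendix B uses Wyner's binning [1], the random coding union bound [16], a resolvability bound as in [17], [18], and the chi-square representation of Gaussian log-densities [19]. Appendix C treats a simple case of the allocation problem of Aumann and Perles [20]. All these bounds are proved where they are used.

## V. Conclusions

The secrecy capacity formula of [11] follows from a genie-aided bound for parallel channels, an average over shifted frequency grids, and Gaussian random coding. For finite-memory channels with nondegenerate noises, this argument covers per-symbol and per-codeword average power constraints, under both weak and strong secrecy.

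## Appendix A: Proof of Proposition 1

### A. A Bound for Parallel Channels

**Lemma A.1.** *Let $M$ be finite-valued, and let $\mathbf X_0,\dots,\mathbf X_{N-1}$ be complex random vectors with finite second moments $\mathsf K_k=\mathbb E\{\mathbf X_k\mathbf X_k^H\}$. Their joint law is arbitrary. Let*

$$
\mathbf Y_k=\mathsf H_k\mathbf X_k+\mathbf W_k,\qquad
\mathbf Z_k=\mathsf G_k\mathbf X_k+\mathbf U_k,
$$

*where the noises are $\mathcal{CN}(0,\mathsf I)$, independent of one another and of $(M,\{\mathbf X_k\})$. Then there are matrices $0\preceq\mathsf Q_k\preceq\mathsf K_k$ such that*

$$
I(M;\{\mathbf Y_k\})-I(M;\{\mathbf Z_k\})
\le\sum_k\log\frac{|\mathsf I+\mathsf H_k\mathsf Q_k\mathsf H_k^H|}{|\mathsf I+\mathsf G_k\mathsf Q_k\mathsf G_k^H|}.
$$

*Proof:* Almost surely, $\mathbf X_k$ lies in the range of $\mathsf K_k$. Using the pseudoinverse, write $\mathbf X_k=\mathsf K_k^{1/2}\boldsymbol\xi_k$ with $\mathbb E\{\boldsymbol\xi_k\boldsymbol\xi_k^H\}\preceq\mathsf I$, and absorb $\mathsf K_k^{1/2}$ into $\mathsf H_k$ and $\mathsf G_k$. It thus suffices to assume $\mathbb E\{\mathbf X_k\mathbf X_k^H\}\preceq\mathsf I$ and find $0\preceq\mathsf Q_k\preceq\mathsf I$. We drop the index $k$ when working in one subchannel.

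*The side information.* Let $\mathsf A=\mathsf I+\mathsf H^H\mathsf H$ and $\mathsf B=\mathsf I+\mathsf G^H\mathsf G$. Diagonalizing $\mathsf B^{-1/2}\mathsf A\mathsf B^{-1/2}$ gives an invertible $\mathsf V$ with

$$
\mathsf V^H\mathsf B\mathsf V=\mathsf I,\qquad
\mathsf V^H\mathsf A\mathsf V=\operatorname{diag}(\mu_a).
$$

With a new independent noise $\boldsymbol\nu\sim\mathcal{CN}(0,\mathsf I)$, define

$$
\mathsf D=\operatorname{diag}\left(\sqrt{(\mu_a-1)^+}\right),\qquad
\mathsf F=\mathsf D\mathsf V^{-1},\qquad
\mathbf T=\mathsf F\mathbf X+\boldsymbol\nu.
$$

Then

$$
\mathsf V^H(\mathsf G^H\mathsf G+\mathsf F^H\mathsf F-\mathsf H^H\mathsf H)\mathsf V
=\operatorname{diag}\big((1-\mu_a)^+\big)\succeq0.
$$

Hence $(\mathsf G\mathbf x,\mathsf F\mathbf x)\mapsto\mathsf H\mathbf x$ is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain, and call the result $\mathsf\Gamma$. Applying $\mathsf\Gamma$ to $(\mathbf Z,\mathbf T)$ and adding independent $\mathcal{CN}(0,\mathsf I-\mathsf\Gamma\mathsf\Gamma^H)$ noise produces $\mathsf H\mathbf X$ plus $\mathcal{CN}(0,\mathsf I)$ noise. Doing this in every subchannel simulates $\{\mathbf Y_k\}$. By data processing,

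$$
\begin{aligned}
I(M;\{\mathbf Y_k\})-I(M;\{\mathbf Z_k\})
&\le I(M;\{\mathbf T_k\}\mid\{\mathbf Z_k\})\\
&\le h(\{\mathbf T_k\}\mid\{\mathbf Z_k\})-h(\{\mathbf T_k\}\mid\{\mathbf Z_k\},M,\{\mathbf X_k\})\\
&\le\sum_k\big(h(\mathbf T_k\mid\mathbf Z_k)-h(\boldsymbol\nu_k)\big).
\end{aligned}
\tag{A.1}
$$

*The value of the side information.* The linear estimation error

$$
\boldsymbol\Delta=\mathbf X-\mathsf B^{-1}\mathsf G^H\mathbf Z=\mathsf B^{-1}(\mathbf X-\mathsf G^H\mathbf U)
$$

has second moment at most $\mathsf B^{-1}(\mathsf I+\mathsf G^H\mathsf G)\mathsf B^{-1}=\mathsf B^{-1}=\mathsf V\mathsf V^H$. The vectors $\mathbf T$ and $\mathsf F\boldsymbol\Delta+\boldsymbol\nu$ differ by a function of $\mathbf Z$, so

$$
h(\mathbf T\mid\mathbf Z)-h(\boldsymbol\nu)
\le h(\mathsf F\boldsymbol\Delta+\boldsymbol\nu)-h(\boldsymbol\nu)
\le\log|\mathsf I+\mathsf D^2|
=\sum_{a:\,\mu_a>1}\log\mu_a.
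\tag{A.2}
$$

*The matching covariance.* If no $\mu_a$ exceeds one, take $\mathsf Q=0$. Otherwise, let $\mathsf V_+$ consist of the columns of $\mathsf V$ with $\mu_a>1$, and take the orthogonal projection $\mathsf Q=\mathsf V_+(\mathsf V_+^H\mathsf V_+)^{-1}\mathsf V_+^H\preceq\mathsf I$. Sylvester's determinant identity gives

$$
\frac{|\mathsf I+\mathsf H\mathsf Q\mathsf H^H|}{|\mathsf I+\mathsf G\mathsf Q\mathsf G^H|}
=\frac{|\mathsf V_+^H\mathsf A\mathsf V_+|\,/\,|\mathsf V_+^H\mathsf V_+|}{|\mathsf V_+^H\mathsf B\mathsf V_+|\,/\,|\mathsf V_+^H\mathsf V_+|}
=\prod_{a:\,\mu_a>1}\mu_a.
$$

Combining this with (A.1) and (A.2) proves the lemma. ∎

### B. Embedding a Code in Parallel Channels

Fix a code satisfying (3), and let $N=n+2m$. Since shifted grids require complex signals, run the code twice, independently, over the channel of Subsection III-A. Put

$$
\tilde M=(M^{(1)},M^{(2)}),\qquad
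\tilde{\mathbf X}[i]=\frac{\mathbf X^{(1)}[i]+j\mathbf X^{(2)}[i]}{\sqrt2},
$$

and combine the noises and the outputs in the same way. The combined signals obey (1), with circularly symmetric noises whose autocorrelations are $\mathsf C_{\mathbf W}$ and $\mathsf C_{\mathbf U}$. The two combined outputs carry $2I(M;\bar{\mathbf Y})$ and $2I(M;\bar{\mathbf Z})$ nats about $\tilde M$, respectively.

Define

$$
\hat{\mathbf X}(\omega)=\frac1{\sqrt N}\sum_{i=0}^{n-1}\tilde{\mathbf X}[i]e^{-j\omega i},\qquad
p(\omega)=\mathbb E\|\hat{\mathbf X}(\omega)\|^2.
$$

The cross terms between the two runs cancel, so $\mathbb E\{\tilde{\mathbf X}[i]\tilde{\mathbf X}[i']^H\}=\mathbb E\{\mathbf X[i]\mathbf X[i']^T\}$ is real. Thus $p$ is even. By Parseval's identity and (3), it is an admissible allocation.

For $\theta\in[0,2\pi/N)$, let $\omega_k=\theta+2\pi k/N$, $0\le k<N$. Discard the finitely many $\theta$ for which some $\omega_k\notin\Omega$. Consider the parallel channels

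$$
\hat{\mathbf Y}_k=\mathsf H'(\omega_k)\hat{\mathbf X}(\omega_k)+\hat{\mathbf W}_k,\qquad
\hat{\mathbf Z}_k=\mathsf G'(\omega_k)\hat{\mathbf X}(\omega_k)+\hat{\mathbf U}_k,
$$

with new independent noises $\hat{\mathbf W}_k\sim\mathcal{CN}(0,\mathsf C'_{\mathbf W}(\omega_k))$ and $\hat{\mathbf U}_k\sim\mathcal{CN}(0,\mathsf C'_{\mathbf U}(\omega_k))$. After whitening the noises, Lemma A.1 gives

$$
I(\tilde M;\{\hat{\mathbf Y}_k\})-I(\tilde M;\{\hat{\mathbf Z}_k\})\le\sum_kc(\omega_k,p(\omega_k)).
\tag{A.3}
$$

For every $\theta$ and every integer $l$,

$$
\frac1N\sum_ke^{j\omega_kl}=
\begin{cases}1,&l=0,\\0,&0<|l|<N.\end{cases}
\tag{A.4}
$$

Hence the transformation

$$
\mathbf Z^\theta[i]=\frac1{\sqrt N}\sum_k\hat{\mathbf Z}_ke^{j\omega_ki},\qquad -2m\le i<n,
$$

is unitary. Let $\mathbf U^\theta[i]$ be the noise part of $\mathbf Z^\theta[i]$. For $-m\le i<n$, the signal part is

$$
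\sum_{\tau=0}^m\sum_{t=0}^{n-1}\mathsf G[\tau]\tilde{\mathbf X}[t]\,\frac1N\sum_ke^{j\omega_k(i-\tau-t)}
=\sum_{\tau=0}^m\mathsf G[\tau]\tilde{\mathbf X}[i-\tau].
$$

For $-m\le i,i'<n$, the noise satisfies

$$
\mathbb E\{\mathbf U^\theta[i]\mathbf U^\theta[i']^H\}
=\sum_{\tau=-m}^m\mathsf C_{\mathbf U}[\tau]\,\frac1N\sum_ke^{j\omega_k(i-i'-\tau)}
=\mathsf C_{\mathbf U}[i-i'].
$$

Both identities follow from (A.4), since each lag has magnitude at most $n+2m-1<N$.

Therefore the last $n+m$ samples of $\mathbf Z^\theta$ have the same joint law with $\tilde M$ as the eavesdropper's combined output. The same holds at the receiver, and so

$$
2I(M;\bar{\mathbf Y})\le I(\tilde M;\{\hat{\mathbf Y}_k\}).
\tag{A.5}
$$

At the eavesdropper we need an inequality in the opposite direction. Split $\mathbf Z^\theta$ into its first $m$ samples $\mathbf Z_{\rm a}$ and its last $n+m$ samples $\mathbf Z_{\rm b}$, and split $\mathbf U^\theta$ likewise. Then

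$$
\begin{aligned}
I(\tilde M;\{\hat{\mathbf Z}_k\})-2I(M;\bar{\mathbf Z})
&=I(\tilde M;\mathbf Z_{\rm a}\mid\mathbf Z_{\rm b})\\
&\le h(\mathbf Z_{\rm a})-h(\mathbf Z_{\rm a}\mid\mathbf Z_{\rm b},\tilde M,\tilde{\mathbf X}_0^{n-1})\\
&=h(\mathbf Z_{\rm a})+h(\mathbf U_{\rm b})-h(\mathbf U_{\rm a},\mathbf U_{\rm b}).
\end{aligned}
\tag{A.6}
$$

Let $u(\omega)=\log|\pi e\,\mathsf C'_{\mathbf U}(\omega)|$. We treat the three entropies in turn.

- By (A.4) and (3), $\sum_kp(\omega_k)\le nP$. Hence $\mathbb E\|\mathbf Z_{\rm a}\|^2\le\sum_k\mathbb E\|\hat{\mathbf Z}_k\|^2\le\kappa N$, where $\kappa$ depends only on the channel and $P$. Thus $h(\mathbf Z_{\rm a})\le mn_e\log(\pi e\kappa N)$.
- By (9), $h(\mathbf U_{\rm b})=\log|\pi e\operatorname{Cov}(\mathbf U_{-m}^{n-1})|=\frac N{2\pi}\int_0^{2\pi}u(\omega)\,d\omega+o(n)$.
- By unitarity, $h(\mathbf U_{\rm a},\mathbf U_{\rm b})=\sum_ku(\omega_k)$.

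Combining (A.3), (A.5), and (A.6) yields

$$
2\big(I(M;\bar{\mathbf Y})-I(M;\bar{\mathbf Z})\big)
\le\sum_kc(\omega_k,p(\omega_k))
+\left[\frac N{2\pi}\int_0^{2\pi}u(\omega)\,d\omega-\sum_ku(\omega_k)\right]+o(n),
\tag{A.7}
$$

where the $o(n)$ term depends on neither $\theta$ nor the code.

### C. Averaging over the Shift

The left side of (A.7) does not depend on $\theta$. For any integrable $g$, the average of $\sum_kg(\omega_k)$ over $\theta\in[0,2\pi/N)$ is exactly $\frac N{2\pi}\int_0^{2\pi}g$. The bracket in (A.7) therefore averages to zero.

The channel is real, so $f(-\omega,\mathsf Q^*)=f(\omega,\mathsf Q)$. Hence $c(\omega,p(\omega))$ is even and $2\pi$-periodic, and averaging (A.7) gives

$$
I(M;\bar{\mathbf Y})-I(M;\bar{\mathbf Z})
\le\frac N{2\pi}\int_0^\pi c(\omega,p(\omega))\,d\omega+o(n)
\le NC^\star+o(n).
$$

If the code satisfies (5), then Fano's inequality and Lemma 1 bound the left side from below by $(1-\epsilon)\log|\mathcal M|-\log2-n\epsilon$. Divide by $n$, let $n\to\infty$, and then let $\epsilon\to0$. This gives $R_s\le C^\star$. ∎

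## Appendix B: Proof of Proposition 2

### A. The Input Distribution

Write $J(\mathsf Q)=R_r-R_e$, where $R_r$ and $R_e$ are the integrals in (6) with $f$ replaced by $f_r$ and $f_e$. By monotone convergence for each integral, we may multiply $\mathsf Q$ by a constant slightly below one and retain $R<R_r-R_e$. Its power $P'=\frac1\pi\int_0^\pi\operatorname{Tr}\mathsf Q$ is then strictly less than $P$. Choose $R'$ with

$$
R_e<R'<R_r-R.
\tag{B.1}
$$

Extend $\mathsf Q$ by $\mathsf Q(-\omega)=\mathsf Q(\omega)^*$. Let $\mathbf X=\mathbf X_0^{n-1}$ be a segment of the real, zero-mean, stationary Gaussian process with this spectral density. Each symbol has power $P'$.

Feed $\mathbf X$ to the channel of Subsection III-A. Then $\bar{\mathbf Y}_m^{n-1}$ and $\bar{\mathbf Z}_m^{n-1}$ are segments of stationary Gaussian processes with spectral densities $\mathsf C'_{\mathbf W}+\mathsf H'\mathsf Q\mathsf H'^H$ and $\mathsf C'_{\mathbf U}+\mathsf G'\mathsf Q\mathsf G'^H$. Their log-determinants are integrable by (7), so (9) gives

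$$
\begin{aligned}
I(\mathbf X;\bar{\mathbf Y}_m^{n-1})&=h(\bar{\mathbf Y}_m^{n-1})-h(\mathbf W_m^{n-1})=nR_r+o(n),\\
I(\mathbf X;\bar{\mathbf Z})&\le h(\bar{\mathbf Z}_{-m}^{m-1})+h(\bar{\mathbf Z}_m^{n-1})-h(\mathbf U_{-m}^{n-1})=nR_e+o(n).
\end{aligned}
\tag{B.2}
$$

In the second line, $h(\bar{\mathbf Z}_{-m}^{m-1})$ does not depend on $n$.

Let $\mathbf O\in\mathbb R^\ell$ stand for either $\bar{\mathbf Y}_m^{n-1}$ or $\bar{\mathbf Z}$, and let $\boldsymbol\nu$ be its noise part. Write $q(\mathbf o\mid\mathbf x)$ and $q(\mathbf o)$ for its conditional and marginal densities. Both are Gaussian, so the information density is

$$
\imath(\mathbf X;\mathbf O)\triangleq\log\frac{q(\mathbf O\mid\mathbf X)}{q(\mathbf O)}
=I(\mathbf X;\mathbf O)+\tfrac12(\chi_1-\chi_2).
$$

Here $\chi_1=\mathbf O^T\operatorname{Cov}(\mathbf O)^{-1}\mathbf O$ and $\chi_2=\boldsymbol\nu^T\operatorname{Cov}(\boldsymbol\nu)^{-1}\boldsymbol\nu$ are each chi-square with $\ell$ degrees of freedom. For $|s|\le\frac14$, the Cauchy–Schwarz inequality gives

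$$
\mathbb E\,e^{s(\imath-I(\mathbf X;\mathbf O))}
\le\big(\mathbb Ee^{s\chi_1}\,\mathbb Ee^{-s\chi_2}\big)^{1/2}
=(1-4s^2)^{-\ell/4}\le e^{2\ell s^2}.
\tag{B.3}
$$

### B. The Random Code

Let $L_1=\lceil e^{nR}\rceil$ and $L_2=\lceil e^{nR'}\rceil$. Draw independent copies $\mathbf X(a,b)$ of $\mathbf X$ for $1\le a\le L_1$ and $1\le b\le L_2$. To send message $a$, the encoder picks $b$ uniformly and transmits $\mathbf X(a,b)$. The decoder estimates $(a,b)$ from $\mathbf Y_m^{n-1}$ by maximum likelihood.

By Lemma 1, the error probability and the leakage under any initial state equal those on the channel of Subsection III-A. Fix $0<s\le\frac14$.

*Error probability.* Take $\mathbf O=\bar{\mathbf Y}_m^{n-1}$, and condition on the transmitted codeword and on $\mathbf O$. The likelihood of any other codeword has mean $q(\mathbf O)$. By Markov's inequality, it reaches the likelihood of the transmitted codeword with probability at most $e^{-\imath}$. By (B.2) and (B.3), the error probability averaged over codebooks is therefore at most

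$$
\mathbb E\min\{1,L_1L_2e^{-\imath}\}
\le(L_1L_2)^s\,\mathbb Ee^{-s\imath}
\le e^{-ns(R_r-R-R'-2n_rs)+o(n)}.
\tag{B.4}
$$

*Leakage.* Take $\mathbf O=\bar{\mathbf Z}$. For a fixed codebook, message $a$ induces the output density $q_a=L_2^{-1}\sum_bq(\cdot\mid\mathbf X(a,b))$. In terms of the relative entropy $D$,

$$
I(M;\bar{\mathbf Z})\le\frac1{L_1}\sum_aD(q_a\|q).
$$

By symmetry, the average of the right side over codebooks is

$$
\mathbb E\log\Big(\frac1{L_2}\sum_be^{\imath(\mathbf X(1,b);\mathbf O)}\Big),
$$

where $\mathbf O$ is the output for the codeword $\mathbf X(1,1)$. Given $(\mathbf X(1,1),\mathbf O)$, each term with $b\ne1$ has mean one. Apply Jensen's inequality to these terms, and then use $s\log(1+x)\le\log(1+x^s)\le x^s$. The average leakage is at most

$$
\mathbb E\log\Big(1+\frac{e^{\imath}}{L_2}\Big)
\le\frac{\mathbb Ee^{s\imath}}{sL_2^s}
\le e^{-ns(R'-R_e-2n_es)+o(n)}.
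\tag{B.5}
$$

By (B.1), both (B.4) and (B.5) decay exponentially for a sufficiently small fixed $s$.

*Power.* For a given codebook, the power at time $i$ is the average of $\|\mathbf X(a,b)[i]\|^2$ over all $(a,b)$. These $L_1L_2$ variables are independent, with mean $P'<P$ and a finite variance which depends on neither $i$ nor $n$. By Chebyshev's inequality and a union bound over $i$, the codebook violates (2) with probability $O(n/(L_1L_2))\to0$.

Finally, the error probability and the leakage each exceed three times their mean with probability at most $1/3$. For all large $n$, some codebook therefore satisfies (2) and has both quantities exponentially small. ∎

## Appendix C: Proof of Proposition 3

Write $\langle g\rangle=\frac1\pi\int_0^\pi g$. For $\lambda>0$ and $\omega\in\Omega$, let $p_\lambda(\omega)$ be the smallest maximizer of $c(\omega,\rho)-\lambda\rho$ over $\rho\ge0$. It exists by continuity and (7). It is measurable, because $p_\lambda(\omega)\le t$ exactly when the suprema over $[0,t]$ and $[0,\infty)$ agree.

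Adding the optimality inequalities for two values of $\lambda$ shows that $p_\lambda$ is nonincreasing in $\lambda$. Comparing with $\rho=0$ gives

$$
\lambda p_\lambda\le\gamma+d\log(1+p_\lambda).
$$

Thus every $p_\lambda$ is integrable, and $p_\lambda\le\gamma/(\lambda-d)$ for $\lambda>d$. Consequently,

$$
\lambda_0=\inf\{\lambda>0:\langle p_\lambda\rangle\le P\}
$$

is finite.

Let $p^-=\lim_{\lambda\downarrow\lambda_0}p_\lambda$. Monotone convergence gives $\langle p^-\rangle\le P$, so $p^-$ is finite almost everywhere. Wherever it is finite, it maximizes $c(\omega,\rho)-\lambda_0\rho$, by continuity. If $\lambda_0=0$, set $p^\star=p^-$.

If $\lambda_0>0$, then $p^+=\lim_{\lambda\uparrow\lambda_0}p_\lambda$ maximizes the same expression, and $P\le\langle p^+\rangle<\infty$ by dominated convergence. Let $p^\star$ equal $p^+$ on $[0,t)$ and $p^-$ on $[t,\pi)$. The intermediate value theorem provides a $t$ with $\langle p^\star\rangle=P$.

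In both cases, $p^\star$ is admissible and $\lambda_0\langle p^\star\rangle=\lambda_0P$. Pointwise optimality then gives, for every admissible $p$,

$$
\langle c(\cdot,p)\rangle-\langle c(\cdot,p^\star)\rangle
\le\lambda_0\big(\langle p\rangle-\langle p^\star\rangle\big)\le0.
$$

So $p^\star$ attains the supremum in (8).

It remains to choose the matrices measurably. A real function which is measurable in $\omega$, and continuous in a second variable ranging over a fixed compact metric space, has a measurable maximizer in that variable [21, Thm. 18.19]. Apply this to $f(\omega,p^\star(\omega)\mathsf Q)$ on $\{\mathsf Q\succeq0:\operatorname{Tr}\mathsf Q\le1\}$, and call the maximizer $\mathsf Q_1(\omega)$. Set $\mathsf Q^\star=p^\star\mathsf Q_1$, with $\mathsf Q^\star=0$ on the exceptional null set. Then $\mathsf Q^\star\in\mathcal C_P$ and $J(\mathsf Q^\star)=C^\star$. ∎
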